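\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\etr}{\epsilon_{\text{train}}}
\newcommand{\wBP}{w^{\text{BP}}}
\newcommand{\tw}{\tilde w}
\newcommand{\tO}{\tilde O}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Overfitting Can Be Harmless for Basis Pursuit,\\ Even Without Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Basis Pursuit (BP) fits $n$ noisy samples exactly, using the combination of $p$ features with the smallest $\ell_1$-norm. Ju, Lin and Liu bounded its model error for \emph{i.i.d.} Gaussian features. Later work showed that the squared error in that model is asymptotic to $\sigma^2/\ln(p/n)$, where $\sigma^2$ is the noise variance. We prove that this law, including its constant, needs no randomness in the features. Under Gaussian noise, it holds for every fixed design that is nearly a tight frame and satisfies restricted eigenvalue bounds, when the sparsity is at most $n/\ln^3(p/n)$ and $1\ll\ln(p/n)\le n^{1/100}$. It therefore holds for dependent sub-Gaussian features with a well-conditioned covariance and a concentrated norm, and for Fourier features once $p$ is quasi-polynomial in $n$. We also show that no design with normalized columns gives BP a smaller leading constant.
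\end{abstract}

\section{Introduction}

Large neural networks can reproduce noisy training labels and still predict well. Linear regression with more features ($p$) than samples ($n$) is the simplest model in which this can be studied, and the overfitting solution of minimum $\ell_2$-norm is now well understood \cite{bllt,mvss}. With isotropic features and $p\gg n$, however, that solution loses most of the signal. For sparse signals, the natural alternative is the overfitting solution of minimum $\ell_1$-norm, called Basis Pursuit (BP).

For \emph{i.i.d.} Gaussian features and an $s$-sparse signal, Ju, Lin and Liu \cite{jll} proved that with high probability the model error of BP is at most $2+8(7n/\ln p)^{1/4}$ times the noise level, provided that $(16n)^4\le p\le\exp(n/(1792s^2))$. Bounds of the order of the noise level $\sigma$ are given in \cite{woj,clv}, and lower bounds in \cite{mvss,cl}. Wang, Donhauser and Yang \cite{wdy} found the true size of the error. Writing $L=\ln(p/n)$, they showed that its square is $(1+O(L^{-1/2}))\sigma^2/L$ when $s\le cn/L^5$ and $Cn\ln^2n\le p\le\exp(cn^{1/5})$. Kur and Pathak \cite{kp} recently obtained the next term of this expansion.

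Both sharp results depend on the design being Gaussian. The first uses a Gaussian comparison theorem, and the second uses the law of a facet of a Gaussian polytope. Recent results for non-Gaussian features \cite{bs,alss} cover the $\ell_q$-norms with $q>1$ but not BP, and \cite{bs} shows that BP can fail for scaled Rademacher features when $p$ is exponential in $n$. Universality for nearly deterministic designs is known for regularized least squares when $p$ is proportional to $n$ \cite{dsl}, but the error of BP vanishes only if $p/n\to\infty$. These results do not settle the question, raised in \cite{jll}, of how BP behaves for other feature models such as Fourier features.

Our main contribution is to prove the law $\sigma^2/L$ for \emph{fixed} designs. The hypotheses are three deterministic inequalities on the design, and only the noise is random. Gaussian designs satisfy them. So do many designs with dependent features, including Fourier designs, in which all $p$ features of a sample are functions of one scalar. To our knowledge, this is the first result that determines the error of BP for a deterministic design with $p/n\to\infty$.

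The proof also explains the constant. For any design, each spurious coefficient of BP is exactly a soft-thresholded Gaussian variable with an independent threshold. Our hypotheses force the thresholds that matter to be close to $\sqrt{2L}$.

The result has limits. Its upper bound on $p$ is more restrictive than those in \cite{jll,wdy,kp}. For Gaussian features, \cite{wdy,kp} also give smaller remainders and failure probabilities in their ranges.

\section{Problem setting}

We observe $n$ samples of $y=x^T\underline\beta+\epsilon$. Here $x\in\R^p$, the vector $\underline\beta$ has at most $s$ non-zero entries, and the noise $\epsilon\sim N(0,\sigma^2)$ is independent across samples and independent of the features. Let $\bH\in\R^{n\times p}$ have the feature vectors as rows, and let $\bH_j$ be its $j$-th column. We use the normalization of \cite{jll}: the design $\X$ has columns $a_j=\bH_j/\|\bH_j\|_2$, and $\beta_j=\|\bH_j\|_2\,\underline\beta_j/\sqrt n$. After division by $\sqrt n$, the outputs become
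\[
\mathbf Y=\X\beta+\etr,\qquad \etr\sim N(0,\sigma^2I/n).
\]
The BP solution $\hat\beta$ solves
\begin{equation}\label{eq.bp}
\min_\alpha\|\alpha\|_1\quad\text{subject to}\quad\X\alpha=\mathbf Y.
\end{equation}
For a structured design there may be several minimizers, and we then take the lexicographically smallest. The model error is $\|\wBP\|_2$, where $\wBP=\hat\beta-\beta$.

Let $L=\ln(p/n)$ and $K\ge1$, and write $\|\cdot\|$ for the Euclidean or operator norm. We call a design with unit columns \emph{$K$-regular} if
\begin{itemize}
\item[(R1)] $\|\frac np\X\X^T-I\|\le L^{-3}$;
\item[(R2)] $\|\X\alpha\|\le K\big(1+\sqrt{\frac mn\ln\frac{ep}m}\,\big)\|\alpha\|$ for all $1\le m\le p$ and all $m$-sparse $\alpha$;
\item[(R3)] $\|\X\alpha\|\ge\|\alpha\|/K$ for all $\alpha$ with at most $n/L^2$ non-zero entries.
\end{itemize}
Condition (R1) says that the columns nearly form a tight frame. The other two are restricted eigenvalue bounds. Since $K$ need not be close to $1$, columns may be strongly correlated.

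\section{Main results}

\begin{theorem}[model error for a fixed design]\label{th.main}
There are absolute constants $c_0,L_0>0$ with the following property. Suppose that $L_0\le L\le n^{1/100}$, that $s\le n/L^3$, and that $\X$ is $K$-regular with $K\le L^{c_0}$. Then, for every $s$-sparse $\beta$,
\[
\E\left|\frac{\sqrt L}{\sigma}\,\|\wBP\|_2-1\right|\le L^{-1/30},
\]
where the expectation is over the noise alone. The same holds if the objective in \eqref{eq.bp} is $\sum_j\pi_j|\alpha_j|$, for fixed weights with $|\pi_j-1|\le L^{-2}$.
\end{theorem}

In particular, with probability at least $1-L^{-1/60}$, the error is within a factor $1\pm L^{-1/60}$ of $\sigma/\sqrt{\ln(p/n)}$. In the next two corollaries the samples are \emph{i.i.d.}, $A$ is a constant, and we take any sequence of problems with $p/n\to\infty$, $L\le n^{1/100}$ and $s\le n/L^3$. Both are proved in Appendix~\ref{app.cor}.

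\begin{corollary}[dependent features]\label{co.dep}
Suppose that $\E e^{\ip\alpha x}\le e^{A^2\|\alpha\|^2/2}$ for all $\alpha$, that $\Sigma=\E xx^T$ has unit diagonal and $\Sigma\succeq A^{-2}I$, and that $n\Pr(|\|x\|^2/p-1|>L^{-4})\to0$. Then $L\|\wBP\|_2^2/\sigma^2\to1$ in probability.
\end{corollary}

The last hypothesis holds whenever $\operatorname{Var}\|x\|^2=O(p)$. It is automatic for $\pm1$-valued features, whatever their dependence.

\begin{corollary}[Fourier features]\label{co.fourier}
Let $x=(\phi_1(\xi),\dots,\phi_p(\xi))$, where the real functions $\phi_j$ are orthonormal under the law of $\xi$, $|\phi_j|\le A$, and $\sum_j\phi_j^2\equiv p$. If $L\ge(\ln n)^{C_0}$ for a suitable absolute constant $C_0$, then $L\|\wBP\|_2^2/\sigma^2\to1$ in probability.
\end{corollary}

This covers sine--cosine pairs with any distinct positive integer frequencies, and any set of Walsh functions. Both corollaries also hold for the error in the original scale, and for BP run without normalizing the columns. When $\E xx^T=I$, the squared error in the original scale is the excess test error. We draw three conclusions.

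\textbf{(i) The descent of BP does not need independent features.}
The bound of \cite{jll} always exceeds the noise level. The error in Theorem~\ref{th.main} tends to zero, with the constant found in \cite{wdy} for Gaussian features. It does not depend on the strength, signs or location of the signal, which may be chosen after seeing the design. The theorem also allows $s$ up to $n/L^3$, and lets $p/n$ diverge arbitrarily slowly.

\textbf{(ii) No design makes the descent faster.}
Regular designs attain the following general lower bound, which is proved in Appendix~\ref{app.soft}.

\begin{proposition}[lower bound for every design]\label{pr.lower}
If $\X$ has unit columns and rank $n$, and $L\ge L_0$, then for every $s$-sparse $\beta$,
\[
\E\|\wBP\|_2^2\ge\frac{\sigma^2}L\Big(1-\frac sn-\frac{C\ln L}L\Big),
\]
where $C$ is an absolute constant.
\end{proposition}

\textbf{(iii) Tightness alone is not enough.}
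Repeat each column of a Gaussian design $p/n$ times. This leaves $\frac np\X\X^T$ unchanged and doubles $L$, but for $\beta=0$ it does not change the error.

\section{Main ideas of the proof}\label{sec.ideas}

By scaling, we take $\sigma^2=n$. Then $g:=\etr$ is standard Gaussian, and we must show that $w:=\wBP$ has norm close to $\sqrt{n/L}$. We use signed indices $j\in J=\{\pm1,\dots,\pm p\}$, with $a_{-j}=-a_j$ and $w_{-j}=-w_j$. Sums over indices run over $J$ unless stated otherwise. Put
\[
w_j^+=\max(w_j,0),\quad z_j=\ip{a_j}g,\quad S=\{j\in J:\beta_{|j|}\ne0\},\quad t=\sqrt{2L+12\ln L}.
\]
Thus $\sum_jw_j^+a_j=g$. We often move the noise along the line $g^j(z)=g+(z-z_j)a_j$, $z\in\R$. If $F_j$ is a function of $g$, then $F_j(z)$ denotes its value at $g^j(z)$. We write $x\lesssim y$ for $x\le C(K\ln L)^Cy$ with an absolute constant $C$, and use $\tO$ in the same sense. The first proposition holds for every design of rank $n$ with unit columns. The others assume the hypotheses of Theorem~\ref{th.main}.

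\begin{proposition}\label{pr.soft}
The vector $\hat\beta$ has at most $n$ non-zero entries. For each $j\notin S$ there is a threshold $\theta_j\in(-\infty,\infty]$, depending only on $g-z_ja_j$, such that $w_j^+(z)=(z-\theta_j)_+$ for all $z$.
\end{proposition}

The unit slope is familiar from the degrees of freedom of the LASSO \cite{zht}, and the conditioning on a line from selective inference \cite{lsst}. If all thresholds were near $t$, the $n$ active coefficients would be roughly exponential with mean $1/t$, which gives $\|w\|^2\approx2n/t^2\approx n/L$. The difficulty is that a few very low thresholds could dominate the $\ell_2$-norm without being visible in the $\ell_1$-norm.

As in \cite{jll}, we first ask how cheaply the noise alone can be fitted. As observed in \cite{wdy}, this cost is needed with high precision. Let $t_1=\sqrt{2L-18\ln L}$ and $f=\kappa\one_{[t_1,t]}$, where $\kappa$ is chosen so that $2p\,\E[Zf(Z)]=n$ for $Z\sim N(0,1)$.

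\begin{proposition}\label{pr.fit}
We have $\kappa\le CL^{-9}$, $\ n/t\le\E\sum_jf(z_j)\le n/t_1$, and $\E\|\sum_jf(z_j)a_j-g\|^2\le CnL^{-6}$.
\end{proposition}

Next we build a smooth surrogate for BP. Let $\psi(x)=1/(1+e^{-x})$ and
\[
\mu=\frac1{10K^2},\quad t_0=(1-2\mu)t,\quad h=\frac{K^2\ln^2L}t,\quad\gamma=L^{-5},\quad\omega(z)=h\,\psi(h(z-t_0)).
\]
For $L^{-2}\le\lambda\le\lambda_0:=L^{-0.45}$, consider the following softened dual of the noise-fitting problem:
\begin{equation}\label{eq.dual}
\Phi=\max_{u\in\R^n}\Big\{\ip ug-\frac\lambda2\|u-g\|^2-P(u)\Big\},\qquad
P(u)=\sum_j\omega(z_j)\,\gamma\ln\big(1+e^{(\ip{a_j}u-t)/\gamma}\big).
\end{equation}
Let $u$ be the maximizer, and put $v=u-g$, $u_j=\ip{a_j}u$ and $v_j=\ip{a_j}v$. The optimality condition is
\begin{equation}\label{eq.kkt}
\sum_jb_ja_j=g-\lambda v,\qquad b_j=B(u_j,z_j),\qquad B(x,z)=\omega(z)\,\psi\big((x-t)/\gamma\big).
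\end{equation}
The surrogate $\tw\in\R^p$ has entries $\tw_j=b_j-b_{-j}$, which are at most $h$ in absolute value. The factor $\omega$ suppresses columns that are poorly aligned with the noise. Because of this, the surrogate responds linearly along a typical line.

\begin{proposition}\label{pr.line}
Let $j$ be uniform on $J$ and independent of $g$. There are functions $q_j\in(0,1/\lambda]$ and $q_j'$ of $g$ such that, with probability at least $1-e^{-L^{0.9}}$, we have $|z_j|\le\mu t$ and
\begin{equation}\label{eq.line}
\big|u_j(z)-u_j-q_j'(z-z_j)+q_j\tw_j(z)\big|\le L^{-2}\qquad\text{for all }|z|\le t+1.
\end{equation}
\end{proposition}

This is a cavity argument in the spirit of \cite{ek}, with a random index taking the place of an independent column. By Proposition~\ref{pr.fit}, $u_j(z)$ is close to $z$ near $z=\pm t$. Linearity carries this to the values in between, which shows that $v$ is small. The Poincar\'e inequality then shows that $v$ is strongly correlated with very few columns.

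\begin{proposition}\label{pr.v}
For each $\lambda\in[L^{-2},\lambda_0]$ we have $\E\|v\|^2\lesssim n/L$. For $\lambda=\lambda_0$ we also have $\E\sum_j(|v_j|-\mu t)_+^2\le nL^{-20}$.
\end{proposition}

It follows that $u/t$ is nearly feasible and nearly optimal for the dual of the noise-fitting problem, and we can compare $w$ with $\tw$ line by line. Let $\cG=\{j\notin S:z_j\ge t_0\}$. Define the aligned part $w^\cG\in\R^p$ of $w$ by $w_j^\cG=w_j^+\one_{\{j\in\cG\}}-w_{-j}^+\one_{\{-j\in\cG\}}$.

\begin{proposition}\label{pr.compare}
Let $\lambda=\lambda_0$ and $\Lambda=1+\sqrt{L/n}\,\E\|w\|$. Then
\begin{itemize}
\item[(a)] $\E\sum_j(w_j^++b_j)(t-z_j)_+\lesssim\Lambda n/L$;
\item[(b)] $\E\sum_jw_j^+(t-u_j)_+\lesssim\Lambda nL^{-1.45}$;
\item[(c)] $\E\|w-\tw\|_1\lesssim\Lambda nL^{-0.6}$ and $\E\|w^\cG-\tw\|^2\lesssim\Lambda nL^{-1.1}$;
\item[(d)] $\E\|w^\cG\|^2=n/L+\tO(\Lambda nL^{-1.5})$.
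\end{itemize}
\end{proposition}

This controls $w-\tw$ outside its $k:=\lfloor nL^{-2.75}\rfloor$ largest entries. To handle those entries with (R3), we must show that the remaining ones cannot cancel their image under $\X$.

\begin{proposition}\label{pr.cancel}
Let $\eta=\sqrt n\,L^{-7/16}$. With probability at least $1-e^{-kL}$, all $k$-sparse unit vectors $\alpha$ and all $d\in\R^p$ satisfy
\[
|\ip{\X\alpha}{\X d}|\lesssim\|d\|+\frac1\eta\Big(L^{-3/8}\|d\|_1+\sum_{j=1}^p|d_j|(t-|z_j|)_+\Big).
\]
\end{proposition}

The propositions are proved in Appendices~\ref{app.soft}--\ref{app.cancel}, and are combined in Appendix~\ref{app.main}.

\section{Conclusions and future work}

The squared model error of BP is asymptotic to $\sigma^2/\ln(p/n)$ for every regular design, and no design with unit columns does better. Three questions remain. First, our proof does not cover Fourier features when $p$ is polynomial in $n$, because the bound we obtain on $K$ is then too large. Second, it uses Gaussian noise in an essential way. Third, we have not optimized the exponents, and the constant $L_0$ is far too large for numerical use.

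\begin{thebibliography}{99}\small
\bibitem{alss} R. Adamczak, G. Lecu\'e, Z. Shang, and M. Strzelecka. Benign overfitting property of the minimum $\ell_q$-norm interpolant estimator in regression problem via feature space decomposition. arXiv:2610.24350, 2026.
\bibitem{bllt} P. Bartlett, P. Long, G. Lugosi, and A. Tsigler. Benign overfitting in linear regression. \emph{PNAS}, 117, 2020.
\bibitem{bs} D. Barzilai and O. Shamir. Benign overfitting for general norms and distributions. arXiv:2609.33675, 2026.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{cl} N. Chatterji and P. Long. Foolish crowds support benign overfitting. \emph{JMLR}, 23, 2022.
\bibitem{clv} G. Chinot, M. L\"offler, and S. van de Geer. On the robustness of minimum norm interpolators and regularized empirical risk minimizers. \emph{Ann. Statist.}, 50, 2022.
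\bibitem{dsl} R. Dudeja, S. Sen, and Y. M. Lu. Spectral universality of regularized linear regression with nearly deterministic sensing matrices. arXiv:2208.02753, 2022.
\bibitem{ek} N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. \emph{Probab. Theory Related Fields}, 170, 2018.
\bibitem{fr} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{jll} P. Ju, X. Lin, and J. Liu. Overfitting can be harmless for basis pursuit, but only to a degree. \emph{NeurIPS}, 2020.
\bibitem{kp} G. Kur and R. Pathak. Minimum norm interpolation via the local theory of Banach spaces: The role of Gaussianity. arXiv:2607.07694, 2026.
\bibitem{lsst} J. Lee, D. Sun, Y. Sun, and J. Taylor. Exact post-selection inference, with application to the lasso. \emph{Ann. Statist.}, 44, 2016.
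\bibitem{mvss} V. Muthukumar, K. Vodrahalli, V. Subramanian, and A. Sahai. Harmless interpolation of noisy data in regression. \emph{IEEE J. Sel. Areas Inf. Theory}, 1, 2020.
\bibitem{ver} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.
\bibitem{wdy} G. Wang, K. Donhauser, and F. Yang. Tight bounds for minimum $\ell_1$-norm interpolation of noisy data. \emph{AISTATS}, 2022.
\bibitem{woj} P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. \emph{Found. Comput. Math.}, 10, 2010.
\bibitem{zht} H. Zou, T. Hastie, and R. Tibshirani. On the ``degrees of freedom'' of the lasso. \emph{Ann. Statist.}, 35, 2007.
\end{thebibliography}

\appendix

\section{Conventions and preliminary estimates}

The letters $c,C$ denote positive absolute constants. We take $c_0$ small and then $L_0$ large, so that each of the finitely many factors $C(K\ln L)^C$ below is at most $L^{0.001}$. In particular, $h\le1$. Recall that $p=ne^L$ and $n\ge L^{100}$. A quantity is \emph{negligible}, written $\negl$, if its absolute value is at most $Ce^{-c\ln^2L}$. It stays negligible when multiplied by a fixed power of $L$.

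\subsection*{Gaussian facts}
We use three standard inequalities \cite{blm}. The Poincar\'e inequality is $\operatorname{Var}F(g)\le\E\|\nabla F(g)\|^2$. For $1$-Lipschitz $F$, we have $\Pr(F(g)>\E F(g)+\tau)\le e^{-\tau^2/2}$. If $\Pr(g\in\mathcal A)\ge1/2$, then $\Pr(\operatorname{dist}(g,\mathcal A)>\tau)\le e^{-\tau^2/2}$.

Let $\varphi$ be the standard normal density. Since $z_j$ is independent of $g-z_ja_j$, we have $\E F_j=\E\int F_j(z)\varphi(z)\,dz$. The choice of $t$ gives
\begin{equation}\label{eq.exp}
\E\sum_je^{t(z_j-t)}=2pe^{-t^2/2}=2nL^{-6}.
\end{equation}
We apply this to $x_+$, $x_+^2$ and $\gamma\ln(1+e^{x/\gamma})$, each of which is at most $e^{tx}$. For $r=0,1,2$, let
\begin{equation}\label{eq.m}
m_r(\theta)=\E[(Z-\theta)^r;Z>\theta]=\varphi(\theta)\int_0^\infty x^re^{-\theta x-x^2/2}dx
=\frac{r!\,\varphi(\theta)}{\theta^{r+1}}\big(1+O(\theta^{-2})\big),
\end{equation}
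where the last form is for $\theta\ge1$, and $m_r(\infty)=0$. The integral shows that $m_1/m_0$ and $m_2/m_0$ decrease in $\theta$. If $z\ge\max(t/2,\theta+h/4)$, then $\varphi(z)\le e^{-th/32}\varphi(z-h/8)$ and $z-\theta\le2(z-h/8-\theta)$. Since $th\ge\ln^2L$, it follows that for $r=1,2$ and all $\theta$,
\begin{equation}\label{eq.tail}
\E\big[(Z-\theta)^r;\,Z\ge\max(t/2,\theta+h/4)\big]\le\negl\cdot m_r(\theta).
\end{equation}

\subsection*{Consequences of regularity}
\begin{lemma}\label{le.reg}
For each unit vector $x\in\R^n$, we can write $\X^Tx=y'+y''$ with disjoint supports, where
\begin{equation}\label{eq.split}
\|y'\|\le3K,\qquad\|y''\|_\infty\le3K\sqrt{L/n},\qquad\frac1p\sum_{j=1}^pe^{n(y_j'')^2/(8K^2)}\le4.
\end{equation}
Moreover, for all $x\in\R^n$ and $\alpha\in\R^J$:
\begin{itemize}
\item[(a)] $\sum_j|\alpha_j\ip{a_j}x|\le CK\|x\|(\|\alpha\|+\sqrt{L/n}\,\|\alpha\|_1)$;
\item[(b)] $\|\sum_j\alpha_ja_ja_j^T\|\le CK^2(\|\alpha\|_\infty+L\|\alpha\|_1/n)$;
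\item[(c)] $\#\{j:|\ip{a_j}x|>\tau\}\le CK^2\|x\|^2/\tau^2$ whenever $\tau>3K\sqrt{L/n}\,\|x\|$;
\item[(d)] $\frac1p\sum_{j=1}^p|\ip{a_j}x|\ge c\|x\|/(K^2\sqrt n)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $y'$ contain the $\lceil n/L\rceil$ entries of $\X^Tx$ that are largest in absolute value. Then $\|y'\|\le3K$ by (R2). For $n/L\le m\le p$ we have $m\ln(ep/m)\ge n$ and $\ln(ep/m)\le2L$. Thus (R2) bounds the $m$-th largest absolute entry by $2K\sqrt{\ln(ep/m)/n}$. This gives \eqref{eq.split}, because $\sum_{m\le p}(ep/m)^{1/2}\le4p$. Parts (a)--(c) follow from the first two bounds in \eqref{eq.split}. By (R1) and \eqref{eq.split}, the average of $(y_j'')^2$ is at least $1/(4n)$, and the average of $(y_j'')^4$ is at most $CK^4/n^2$. H\"older's inequality gives (d).
\end{proof}

Let $N(x)=\min\{\|\alpha\|_1:\X\alpha=x\}$. By (R1), the solution of least $\ell_2$-norm shows that $N(x)\le\sqrt{2n}\,\|x\|$. Compare $\hat\beta$ with $\beta$ plus a minimizer for $N(g)$. For the plain or the weighted objective, the triangle inequality gives
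\begin{equation}\label{eq.l1}
\|w\|_1\le(1+3L^{-2})\big(N(g)+2\sqrt s\,\|w\|\big).
\end{equation}
Let $T$ index the $\lfloor n/L^2\rfloor$ largest absolute entries of $w$, so that $\|w_{T^c}\|\le2L\|w\|_1/\sqrt n$. Apply (R3) to $\X w_T=g-\X w_{T^c}$ and use Lemma~\ref{le.reg}(a). This gives $\|w\|\le K\|g\|+CK^2L\|w\|_1/\sqrt n$. By \eqref{eq.l1} and $s\le n/L^3$, we obtain the crude bound
\begin{equation}\label{eq.crudew}
\|w\|\le L^2\|g\|.
\end{equation}

\section{Proofs of Propositions~\ref{pr.soft} and~\ref{pr.lower} (thresholds and lower bound)}\label{app.soft}

\begin{proof}[Proof of Proposition~\ref{pr.soft}]
Order vectors first by the objective, weighted or not, and then lexicographically. Then $\hat\beta$ is the first feasible vector. Suppose that $\X d=0$ for some $d\ne0$ supported on the support of $\hat\beta$. The objective is affine along $\hat\beta+\tau d$ for small $|\tau|$, so one of the two directions leads to an earlier feasible vector. This is impossible, so the support has at most $n$ elements.

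By symmetry of the argument, take $j>0$. Suppose that $\hat\beta_j>0$, and change this entry to another positive value $\hat\beta_j+\Delta$ to obtain $\beta'$. We claim that $\beta'$ is the BP solution for the data $\mathbf Y+\Delta a_j$. Otherwise some $\beta'+d$ with $\X d=0$ precedes $\beta'$. By convexity, so does $\beta'+\tau d$ for $0<\tau\le1$. For small $\tau$, adding $\tau d$ changes the objective by the same amount at $\hat\beta$ as at $\beta'$. Hence $\hat\beta+\tau d$ precedes $\hat\beta$, a contradiction.

For $j\notin S$ we have $w_j=\hat\beta_j$. If $w_j(z_*)>0$, the claim gives $w_j(z)=z-\theta_j$ for all $z>\theta_j:=z_*-w_j(z_*)$. Taking $z$ large shows that all such $z_*$ give the same $\theta_j$. Thus $w_j^+(z)=0$ for $z\le\theta_j$. If there is no such $z_*$, put $\theta_j=\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr.lower}]
Almost surely $\mathbf Y$ is not in the span of any $n-1$ columns. Hence $\E\sum_{j\notin S}m_0(\theta_j)\ge n-s$. By \eqref{eq.exp}, the terms with $\theta_j>t$ contribute at most $2nL^{-6}$. Since $m_2/m_0$ is decreasing,
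\[
\E\|w\|^2\ge\E\sum_{j\notin S}m_2(\theta_j)\ge\frac{m_2(t)}{m_0(t)}\,(n-s-2nL^{-6}).
\]
By \eqref{eq.m}, the ratio is $L^{-1}(1+O(\ln L/L))$.
\end{proof}

\section{Proof of Proposition~\ref{pr.fit} (fitting only the noise)}

The first two claims follow from $2p\kappa(\varphi(t_1)-\varphi(t))=n$ and from the support of $f$. Expand the odd function $F(z)=f(z)-f(-z)$ in orthonormal Hermite polynomials, with coefficients $F_m$. Since $F_1=n/p$, the linear part of $\sum_jf(z_j)a_j$ is $\frac np\X\X^Tg$. By (R1), its mean squared distance from $g$ is at most $nL^{-6}$. The remaining part has second moment
\[
\sum_{i,j=1}^p\rho_{ij}\Psi(\rho_{ij}),\qquad\text{where }\rho_{ij}=\ip{a_i}{a_j}\text{ and }\Psi(\rho)=\sum_{m\ge3}F_m^2\rho^m.
\]
By Lemma~\ref{le.reg}(c), at most $CK^2t^4p$ pairs have $|\rho_{ij}|>t^{-2}$. Each contributes at most $\E F(Z)^2\le\kappa n/p$, so together they contribute at most $nL^{-6}$.

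On $[-t,t]^2$, the bivariate normal density with correlation $t^{-2}$ is at most $C$ times the product density. Hence $\Psi(t^{-2})\le C(\E|F(Z)|)^2\le C(n/p)^2$. Since $\Psi$ has non-negative coefficients, $|\Psi(\rho)|\le Ct^6|\rho|^3(n/p)^2$ for $|\rho|\le t^{-2}$. By \eqref{eq.split}, $\sum_j\rho_{ij}^4\le CK^4(1+p/n^2)$. The other pairs therefore contribute at most $CK^4t^6(n^2/p+1)\le nL^{-6}$.\qed

\section{Proof of Proposition~\ref{pr.line} (linear response)}

\subsection*{Step 1: Crude bounds on the surrogate}
Let $G=1+\|g\|^2/n$. Since $0\le b_j\le e^{(u_j-t)/\gamma}$, we have $b_j(1-u_j)\le e^{-L}/2$. Together with \eqref{eq.kkt}, this gives
\[
\|b\|_1-n\le\sum_jb_ju_j=(1+\lambda)\ip ug-\lambda\|u\|^2\le\frac2\lambda\|g\|^2-\frac\lambda2\|u\|^2.
\]
Let $D_j$ and $W_j$ be the partial derivatives of $B$ in its first and second argument at $(u_j,z_j)$. Then $0\le D_j\le b_j/\gamma$ and $0\le W_j\le hb_j$. Put
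\[
R=\Big(\lambda I+\sum_jD_ja_ja_j^T\Big)^{-1},\quad M=(1+\lambda)I-\sum_jW_ja_ja_j^T,\quad q_j=a_j^TRa_j,\quad q_j'=a_j^TRMa_j.
\]
By the implicit function theorem, $u$ is a smooth function of $g$ with Jacobian $RM$. The inequality above and Lemma~\ref{le.reg}(b) yield
\begin{equation}\label{eq.crude}
\|b\|_1\le2L^2Gn,\quad\|u\|^2\le4L^4Gn,\quad\|R\|\le\frac1\lambda,\quad
\Big\|\sum_jb_ja_ja_j^T\Big\|+\|M\|\le CK^2L^3G.
\end{equation}
When $\|g\|\le2\sqrt n$, the last bound is at most $L^4$, and $\|RM\|\le L^6$.

\subsection*{Step 2: The good event}
Call $i$ a \emph{neighbor} of $j$ if one of $|\rho_{ij}|$, $|a_i^TRa_j|$ and $|a_i^TRMa_j|$ exceeds $L^{-40}$. In particular, $\pm j$ are neighbors of $j$. When $\|g\|\le2\sqrt n$, Lemma~\ref{le.reg}(c) shows that each index has at most $L^{93}$ neighbors, and is a neighbor of at most $L^{93}$ indices. Call $(g,j)$ \emph{good} if $\|g\|\le2\sqrt n$ and every neighbor $i$ of $j$ has $|z_i|\le\mu t$. Counting over $i$, the probability that $(g,j)$ is not good is at most
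\[
e^{-n/2}+L^{93}\Pr(|Z|>\mu t)\le e^{-L^{0.9}}.
\]

\subsection*{Step 3: An approximate solution on the line}
Fix a good pair and $|z|\le t+1$. Put $\tau=z-z_j$, so that $|\tau|\le(1+2\mu)t$. For $\chi\in[-1,1]$, let $y=R(\tau Ma_j-\chi a_j)$ and $y_i=\ip{a_i}y$. Then $\|y\|\le L^7$ and $y_j=\tau q_j'-\chi q_j$. Since $0\le B\le1$, the intermediate value theorem gives a $\chi$ with
\begin{equation}\label{eq.chi}
\chi=B(u_j+y_j,z)-B(-u_j-y_j,-z).
\end{equation}
Substitute $u+y$ into the optimality condition \eqref{eq.kkt} for the noise $g^j(z)$. By the definitions of $R$ and $M$, the residual is $\sum_ir_ia_i-\chi a_j$, where
\[
r_i=B(u_i+y_i,z_i+\tau\rho_{ij})-b_i-D_iy_i-W_i\tau\rho_{ij}.
\]
We bound the residual in three parts.

\emph{Non-neighbors.} Here $\xi_i:=|y_i|+|\tau\rho_{ij}|\le L^{-39}\le\gamma$. The first and second partial derivatives of $B$ are bounded by $B/\gamma$ and $B/\gamma^2$, so Taylor's theorem gives $|r_i|\le C\gamma^{-2}b_i\xi_i^2$. By Step 1, $\sum_ib_i\xi_i^2\le CL^{18}$. On these indices we therefore have $\|r\|_1\le CL^{28}$ and $\|r\|_\infty\le CL^{-68}$, and hence $\|r\|\le CL^{-20}$. By Lemma~\ref{le.reg}(a) and $n\ge L^{100}$, their contribution has norm at most $L^{-19}$.

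\emph{Neighbors other than $\pm j$.} Applying (R3) to two columns gives $|\rho_{ij}|\le1-10\mu$. Thus both $z_i$ and $z_i+\tau\rho_{ij}$ are at most $(1-7\mu)t$. At such arguments $\omega\le e^{-5\mu th}=\negl$. There are at most $L^{93}$ of these indices, so their total contribution is negligible.

\emph{The indices $\pm j$.} Here $b_i$, $D_i$ and $W_i$ are negligible. By \eqref{eq.chi}, these two terms cancel $\chi a_j$ up to a negligible error.

The objective in \eqref{eq.dual} is $\lambda$-strongly concave. Hence its maximizer at $g^j(z)$ is within $2L^{-19}/\lambda\le2L^{-17}$ of $u+y$. It follows that $|u_j(z)-u_j-y_j|\le2L^{-17}$ and $|\chi-\tw_j(z)|\le4L^{-12}$. Since $q_j\le L^2$, this proves \eqref{eq.line}.\qed

\section{Proof of Proposition~\ref{pr.v} (size of $v$)}\label{app.v}

\subsection*{Step 1: The value of the dual problem}
Let $r=\sum_jf(z_j)a_j-g$. Since $\omega\ge2f$, we have $P(u)\ge2\sum_jf(z_j)(u_j-t)_+$. Therefore
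\[
\Phi\le\ip ug-P(u)\le\sum_jf(z_j)\big(t-|u_j-t|\big)+\|u\|\|r\|.
\]
Evaluating the objective at $g$ and using \eqref{eq.exp} gives $\E\Phi\ge n-2nL^{-6}$. By Proposition~\ref{pr.fit} and \eqref{eq.crude}, we conclude that
\begin{equation}\label{eq.value}
\E\Phi\le n+\frac{Cn\ln L}L,\qquad\E\sum_jf(z_j)|u_j-t|\le\frac{Cn\ln L}L.
\end{equation}

\subsection*{Step 2: Interpolating between the ends of a line}
Let $j$ be uniform on $J$, and let $\zeta$ have density proportional to $f\varphi$, with $g,j,\zeta$ independent. For non-negative functions $F_i$ of $g$,
\[
\E F_j(\zeta)=\frac{\E\sum_if(z_i)F_i}{\E\sum_if(z_i)}\le\frac tn\,\E\sum_if(z_i)F_i.
\]
By \eqref{eq.value} and $t-t_1\le C\ln L/t$, this gives $\E|u_j(\zeta)-\zeta|\le C\ln L/t$. By \eqref{eq.crude} and $\kappa\le CL^{-9}$, it gives $\E|\tw_j(\zeta)|\le L^{-6}$. Replacing $j$ by $-j$ gives the same two bounds at $-\zeta$.

Consider the affine function $\ell(z)=u_j+q_j'(z-z_j)-z$. By \eqref{eq.line}, we have $\E[|\ell(\pm\zeta)|;\text{good}]\le C\ln L/t$. For a good pair, $z_j\in[-\zeta,\zeta]$, and so
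\[
|v_j|=|\ell(z_j)|\le|\ell(\zeta)|+|\ell(-\zeta)|.
\]
By (R1) and \eqref{eq.crude}, $\E v_j^2\le CL^4$, so the other pairs contribute negligibly to $\E|v_j|$. Thus $\E|v_j|\le C\ln L/t$, and Lemma~\ref{le.reg}(d) gives $\E\|v\|\lesssim\sqrt{n/L}$.

On the ball $\|g\|\le2\sqrt n$, the function $\|v\|$ is $2L^6$-Lipschitz. Compose it with the projection onto that ball and apply Gaussian concentration with deviation $\sqrt{n/L}$. We obtain an event $\cE$ with $\Pr(\cE^c)\le e^{-\sqrt n}$ on which $\|v\|\lesssim\sqrt{n/L}$. Together with \eqref{eq.crude}, this proves the first claim.

\subsection*{Step 3: Few large correlations}
Now let $\lambda=\lambda_0$. On $\cE$, Lemma~\ref{le.reg}(c) gives
\begin{equation}\label{eq.count}
\#\{j:|v_j|>\mu t/2\}\le n/L.
\end{equation}
If $z_j\ge(1-\mu)t$, then $W_j\le e^{-\mu th}b_j$. If $u_j\le t-1$, then $W_j\le e^{-1/\gamma}$. Every other index is counted in \eqref{eq.count}, and $W_j\le h^2$ always holds. So on $\cE$ we have $\sum_jW_j\le2h^2n/L$, and Lemma~\ref{le.reg}(b) gives $\|M-(1+\lambda_0)I\|\lesssim1/L$. Consequently, on $\cE$,
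\begin{equation}\label{eq.slopes}
\|\nabla v\|\le3L^{0.45},\qquad|q_j'-(1+\lambda_0)q_j|\le L^{-1/2}.
\end{equation}

Problem \eqref{eq.dual} is invariant under $(u,g)\mapsto(-u,-g)$, so $v$ is an odd function of $g$. Hence $\operatorname{sign}(v_j)(|v_j|-\tau)_+$ has mean zero. The Poincar\'e inequality yields
\[
V(\tau):=\E\sum_j(|v_j|-\tau)_+^2\le9L^{0.9}\,\E\#\{j:|v_j|>\tau\}+1,
\]
where the last term covers $\cE^c$, by \eqref{eq.crude}. By \eqref{eq.count}, $V(\mu t/2)\le n$. With $\Delta=\mu t/1000$, we also get
\[
V(\tau+\Delta)\le9L^{0.9}\Delta^{-2}V(\tau)+1\le L^{-0.05}V(\tau)+1.
\]
After $500$ steps, $V(\mu t)\le nL^{-25}+2\le nL^{-20}$.\qed

\section{Proof of Proposition~\ref{pr.compare} (comparing BP with the surrogate)}

By Proposition~\ref{pr.soft}, \eqref{eq.tail} and \eqref{eq.crudew}, large aligned coefficients satisfy
\begin{equation}\label{eq.large}
\E\sum_{j\in\cG}(w_j^+)^2\one_{\{w_j^+>h/4\}}\le n\cdot\negl.
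\end{equation}

\subsection*{Step 1: The $\ell_1$-norms, and part (a)}
For any admissible $\lambda$, \eqref{eq.kkt} gives
\begin{equation}\label{eq.primal}
\Phi=t\|b\|_1+\lambda\ip gv+\frac\lambda2\|v\|^2-Q,\qquad Q=P(u)-\sum_jb_j(u_j-t).
\end{equation}
The $j$-th term of $Q$ is $\gamma\omega(z_j)$ times the binary entropy of $x=\psi((u_j-t)/\gamma)$. This entropy is at most $x\ln(e/x)\le Lx+e^{-L}$. Thus $Q\le\gamma(L\|b\|_1+2n)$, and $\E Q\le CnL^{-2}$ by \eqref{eq.crude}.

Write $\Phi',b',v'$ for the quantities at $\lambda=L^{-2}$. Unprimed quantities refer to $\lambda_0$. By \eqref{eq.kkt}, we have $N(g)\le\|b'\|_1+\sqrt{2n}\,L^{-2}\|v'\|$. Hence \eqref{eq.primal} and Proposition~\ref{pr.v} give $t\,\E N(g)\le\E\Phi'+\tO(nL^{-2})$. Evaluating the objective for $\lambda_0$ at $g+v'$ shows that $\Phi'\le\Phi+\lambda_0\|v'\|^2/2$. With \eqref{eq.l1} and $s\le n/L^3$, we obtain
\begin{equation}\label{eq.gap}
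t\,\E\|w\|_1\le\E\Phi+\tO(\Lambda nL^{-1.45}).
\end{equation}
Next, by \eqref{eq.kkt} and \eqref{eq.primal},
\[
\sum_jw_j^+(t-z_j)=t\|w\|_1-\|g\|^2,\qquad\sum_jb_j(t-z_j)\le\Phi-\|g\|^2+Q.
\]
By \eqref{eq.exp}, \eqref{eq.crudew} and Cauchy--Schwarz, $\E\sum_j(w_j^++b_j)(z_j-t)_+\le Cn/L$. Part (a) now follows from \eqref{eq.value} and \eqref{eq.gap}. The same estimates, with \eqref{eq.primal}, show that
\begin{equation}\label{eq.mass}
n-Cn/L\le t\,\E\|w\|_1\le n+\tO(\Lambda n/L),\qquad t\,\E\|b\|_1\le n+\tO(nL^{-0.95}).
\end{equation}

\subsection*{Step 2: Part (b)}
Since $\ip ug=\sum_jw_j^+u_j$ and $P(u)\ge\sum_j\omega(z_j)(u_j-t)_+$, we have
\[
\sum_jw_j^+(t-u_j)_+\le t\|w\|_1-\Phi+\sum_j\big(w_j^+-\omega(z_j)\big)(u_j-t)_+.
\]
Consider the last sum. An index $j\in\cG$ contributes positively only if $w_j^+>h/2$, and there are at most $n$ such indices. By Lemma~\ref{le.reg}(a), \eqref{eq.crude} and \eqref{eq.large}, their expected contribution is at most $n\cdot\negl$. For $j\notin\cG$ we have
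\[
(u_j-t)_+\le(v_j-\mu t)_++\one_{\{j\in S\}}(z_j-t_0)_+.
\]
The set $S$ is fixed and $m_2(t_0)$ is negligible. So Cauchy--Schwarz, \eqref{eq.crudew} and Proposition~\ref{pr.v} bound the expected contribution of these indices by $CnL^{-8}$. Now \eqref{eq.gap} gives (b).

\subsection*{Step 3: The thresholds that matter, and part (d)}
Call $j$ \emph{central} if $j\notin S$ and $t-1\le\theta_j\le t$. For $\theta\le t-1$, \eqref{eq.m} and monotonicity give $m_0(\theta)\le(t-\frac12)m_1(\theta)$. Integration by parts then gives
\[
\E[(Z-\theta)_+(t-Z)]=tm_1(\theta)-m_0(\theta)\ge m_1(\theta)/2.
\]
By (a), the indices with $\theta_j<t-1$ thus contribute $\tO(\Lambda n/L)$ to $\E\|w\|_1$. Those with $\theta_j>t$ contribute at most $2nL^{-6}$, and those in $S$ at most $\sqrt s\,\E\|w\|$. Hence
\begin{equation}\label{eq.noncentral}
\E\sum_{j\text{ not central}}w_j^+\lesssim\Lambda n/L.
\end{equation}
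By \eqref{eq.large}, non-central indices contribute $\tO(h\Lambda n/L)$ to $\E\|w^\cG\|^2$. A central index lies in $\cG$ whenever $w_j^+>0$, and it has $m_2(\theta_j)=\frac2t(1+O(1/t))m_1(\theta_j)$. Part (d) follows from \eqref{eq.mass} and \eqref{eq.noncentral}.

\subsection*{Step 4: Part (c)}
Let $\delta=L^{-0.1}$. For central $j$, put $I_j=\int(w_j^+(z)-b_j(z))_+\varphi(z)\,dz$, and note that $I_j\le m_1(\theta_j)$. Call $(g,j)$ \emph{typical} if it is good, $g\in\cE$, and $|v_j|\le\mu t$. We divide the central indices into three cases.

\emph{Case 1: $(g,j)$ is not typical.} By Proposition~\ref{pr.line} and \eqref{eq.count}, the expected number of such indices is at most $Cpe^{-L^{0.9}}$. Each has $I_j\le m_1(t-1)\le e^tn/p$. Their expected total is at most $n\cdot\negl$.

\emph{Case 2: $u_j(z)\le t-\delta/t$ for all $z\in[\theta_j,\theta_j+\delta/t]$.} Then, by \eqref{eq.m},
\[
\int w_j^+(z)\,(t-u_j(z))_+\,\varphi(z)\,dz\ge c(\delta/t)^3\varphi(\theta_j)\ge c\delta^3m_1(\theta_j)/t.
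\]
By (b), the expected total of these $I_j$ is $\tO(\Lambda nL^{-0.65})$.

\emph{Case 3: $(g,j)$ is typical, and $u_j(z_*)>t-\delta/t$ for some $z_*\in[\theta_j,\theta_j+\delta/t]$.} For $z\ge0$ we have $b_{-j}(z)\le\omega(-z)=\negl$ at $g^j(z)$, so $\tw_j(z)=b_j(z)-\negl$. Since $|u_j|\le2\mu t$, \eqref{eq.line} gives $q_j'(z_*-z_j)\ge(1-2\mu)t-1$, and hence $q_j'\ge1/2$. By \eqref{eq.slopes}, $q_j\ge1/3$ and $q_j'\ge(1-\delta)q_j$.

Let $z_*\le z\le\theta_j+h/4$. If $b_j(z)\ge h/4$, then $b_j(z)\ge w_j^+(z)$. Otherwise $u_j(z)<t$, because $\omega(z)\ge h/2$. Subtracting \eqref{eq.line} at $z_*$ from \eqref{eq.line} at $z$ then gives
\[
b_j(z)\ge(1-\delta)(z-\theta_j)-C\delta/t.
\]
This inequality is trivial for $\theta_j\le z\le z_*$, and \eqref{eq.tail} covers the range $z>\theta_j+h/4$. Therefore $I_j\le2\delta m_1(\theta_j)+C\delta m_0(\theta_j)/t\le C\delta m_1(\theta_j)$. The expected total is at most $C\delta\,\E\|w\|_1\lesssim\Lambda nL^{-0.6}$.

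Together with \eqref{eq.noncentral}, the three cases give $\E\sum_j(w_j^+-b_j)_+\lesssim\Lambda nL^{-0.6}$. Since
\[
\sum_j|w_j^+-b_j|=2\sum_j(w_j^+-b_j)_++\|b\|_1-\|w\|_1,
\]
\eqref{eq.mass} gives the same bound for $\E\sum_j|w_j^+-b_j|$. This proves the first claim of (c). By \eqref{eq.noncentral}, the bound persists when $w_j^+$ is replaced by $w_j^+\one_{\{j\in\cG\}}$. For $x\ge0$ we have $(x-b_j)^2\le h|x-b_j|+x^2\one_{\{x>h\}}$, because $0\le b_j\le h$. The second claim now follows from \eqref{eq.large}.\qed

\section{Proof of Proposition~\ref{pr.cancel} (no cancellation of sparse vectors)}\label{app.cancel}

On each set of $k$ coordinates, take a $\frac12$-net of the unit sphere, and multiply it by $2$. The union $\mathcal N$ has at most $(5ep/k)^k\le e^{2kL}$ elements, and its convex hull contains every $k$-sparse unit vector.

Fix $\alpha\in\mathcal N$. By (R2), $\|\X\alpha\|\le CK$. By \eqref{eq.split} and $t^2\eta^2/n\le3L^{1/8}$, we can write $y=\X^T\X\alpha$ as $y'+y''$, where
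\[
\|y'\|\le CK^2,\qquad\frac1p\sum_{j=1}^pe^{t\eta|y_j''|}\le4e^{t\Delta},\qquad\Delta:=CK^4L^{1/8}/t.
\]
Using $x_+^2\le e^{tx}$, we get
\[
\E\sum_{j=1}^p\big(|z_j|+\eta|y_j''|-t-\Delta\big)_+^2\le8nL^{-6}\le\eta^2/2.
\]
So the set of $g$ for which this sum is at most $\eta^2$ has probability at least $1/2$. For $g$ in that set and every $d$,
\[
\sum_{j=1}^p|d_j|\big(|z_j|+\eta|y_j|\big)\le(t+\Delta)\|d\|_1+CK^2\eta\|d\|.
\]
With probability at least $1-e^{-3kL}$, the noise lies within distance $\sqrt{6kL}$ of that set. By Lemma~\ref{le.reg}(a), moving $g$ by this distance increases the left side by at most $CK(\eta\|d\|+L^{-3/8}\|d\|_1)$. Take a union bound over $\mathcal N$. The left side is convex in $\alpha$, so the resulting inequality extends to all $k$-sparse unit vectors. Subtracting $\sum_{j=1}^p|d_j||z_j|$ and dividing by $\eta$ proves the claim.\qed

\section{Proof of Theorem~\ref{th.main} (model error)}\label{app.main}

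\subsection*{Step 1: BP is close to the surrogate}
Take $\lambda=\lambda_0$ and $d=w-\tw$. By \eqref{eq.kkt}, $\X d=\lambda_0v$. Let $T$ index the $k$ largest absolute entries of $d$. Consider the event on which the conclusion of Proposition~\ref{pr.cancel} holds and at most $k/4$ indices have $|v_j|>3\mu t/2$. By Proposition~\ref{pr.v}, its complement has probability at most $L^{-17}$. Since $\E\|d\|^2\le CL^4n$, the complement contributes at most $L^{-6}\sqrt n$ to $\E\|d\|$. The remaining expectations in this step are restricted to the event.

Each non-zero entry of $w-w^\cG$ comes from an index $j\notin\cG$ with $w_j^+>0$. At most $s+k/4\le k/2$ of these indices have $j\in S$ or $|v_j|>3\mu t/2$. The others have $t-u_j\ge\mu t/2$. By Proposition~\ref{pr.compare}(b), their entries form a vector $w'$ with $\E\|w'\|_1\lesssim\Lambda nL^{-1.95}$. Removing the $\lfloor k/2\rfloor$ largest absolute entries of $w'$ leaves a vector of norm at most $2\|w'\|_1/\sqrt k$. Since $T$ is the best set of $k$ entries to remove from $d$,
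\[
\E\|d_{T^c}\|\le\E\|w^\cG-\tw\|+\frac2{\sqrt k}\,\E\|w'\|_1\lesssim\Lambda\sqrt n\,L^{-0.55}.
\]
If $d_T\ne0$, let $\alpha=d_T/\|d_T\|$. By (R3) and (R2),
\[
K^{-2}\|d_T\|\le\ip{\X\alpha}{\X d_T}\le CK\lambda_0\|v\|+|\ip{\X\alpha}{\X d_{T^c}}|.
\]
Apply Proposition~\ref{pr.cancel} to $d_{T^c}$, and note that
\[
\sum_{j=1}^p|d_j|(t-|z_j|)_+\le\sum_{j\in J}(w_j^++b_j)(t-z_j)_+.
\]
By Proposition~\ref{pr.v} and Proposition~\ref{pr.compare}(a),(c), we get $\E\|d_T\|\lesssim\Lambda(\sqrt n\,L^{-0.55}+nL^{-0.975}/\eta)$. Adding the contributions, including that of the complementary event, gives
\begin{equation}\label{eq.close}
\E\|w-\tw\|\lesssim\Lambda L^{-0.0375}\sqrt{n/L}.
\end{equation}

\subsection*{Step 2: The norm of the surrogate}
By \eqref{eq.mass}, $\E\|\tw\|^2\le h\,\E\|b\|_1\lesssim n/L$. So \eqref{eq.close} gives $\Lambda\lesssim1+\Lambda L^{-0.0375}$. Since $\Lambda$ is finite by \eqref{eq.crudew}, it follows that $\Lambda\lesssim1$. Proposition~\ref{pr.compare}(c),(d) now gives
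\[
(\E\|\tw\|^2)^{1/2}=\big(1+\tO(L^{-0.05})\big)\sqrt{n/L}.
\]
Finally, $\nabla b_j=D_jMRa_j+W_ja_j$, and both $D_j^2$ and $W_j^2$ are at most $b_j/\gamma^2$. By \eqref{eq.crude}, the Jacobian of $\tw$ has squared operator norm $\tO(L^{23}G^3)$. The Poincar\'e inequality gives $\operatorname{Var}\|\tw\|\le L^{24}\le n/L^3$. Combining these facts with \eqref{eq.close}, we obtain
\[
\E\big|\sqrt{L/n}\,\|w\|-1\big|\lesssim L^{-0.0375}.
\]
The hidden factor is at most $L^{0.001}$, so the left side is at most $L^{-1/30}$.\qed

\section{Proofs of Corollaries~\ref{co.dep} and~\ref{co.fourier} (examples of regular designs)}\label{app.cor}

Constants in this appendix may depend on $A$. In both models, Bernstein's inequality gives $|\|\bH_j\|^2/n-1|\le n^{-1/4}$ for all $j$, with probability at least $1-2pe^{-c\sqrt n}\to1$. Since $n^{-1/4}\le L^{-25}$, it suffices to check (R1)--(R3) for $\bH/\sqrt n$, with $L^{-3}/2$ in (R1). We then apply Theorem~\ref{th.main} conditionally on $\bH$. Returning to the original scale changes the error by a factor $1+O(n^{-1/4})$. BP without normalization is the weighted problem with $\pi_j=\sqrt n/\|\bH_j\|$.

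\begin{proof}[Proof of Corollary~\ref{co.dep}]
For a fixed set $T$ of $m$ columns, \cite[Theorem 5.39 and Remark 5.40]{ver} gives
\[
\|\bH_T^T\bH_T/n-\Sigma_{TT}\|\le\max(\delta,\delta^2),\qquad\delta=C(\sqrt m+\tau)/\sqrt n,
\]
with probability at least $1-2e^{-\tau^2}$. Take $\tau^2=2m\ln(ep/m)$ and a union bound over $T$ and $m$. We have $A^{-2}I\preceq\Sigma\preceq A^2I$, and $\delta\to0$ uniformly for $m\le n/L^2$. So (R2) and (R3) hold with constant $K$, with probability tending to one.

By hypothesis, with probability tending to one, all diagonal entries of $\bH\bH^T/p$ are within $L^{-4}$ of $1$. Let $O$ be the off-diagonal part of $\bH\bH^T$, and fix a unit vector $y\in\R^n$. Then $y^TOy/4$ is the average of $\ip{U_{\mathcal I}}{U_{\mathcal I^c}}$ over all subsets $\mathcal I$ of the samples, where $U_{\mathcal I}=\sum_{i\in\mathcal I}y_ix_i$ and $x_i$ is the $i$-th feature vector. These two vectors are independent and satisfy the same sub-Gaussian bound as $x$. With an independent $\mathbf z\sim N(0,I_p)$ and $\tau=\pm A^{-2}\sqrt{n/p}$,
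\[
\E e^{\tau\ip{U_{\mathcal I}}{U_{\mathcal I^c}}}\le\E e^{\tau^2A^2\|U_{\mathcal I}\|^2/2}=\E e^{\tau A\ip{U_{\mathcal I}}{\mathbf z}}\le(1-\tau^2A^4)^{-p/2}\le e^n.
\]
By the inequalities of Jensen and Markov, $\Pr(|y^TOy|>16A^2\sqrt{np})\le2e^{-3n}$. A $\frac14$-net with at most $9^n$ points gives $\|O\|/p\le32A^2e^{-L/2}$ with probability tending to one. This proves (R1).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co.fourier}]
By \cite[Theorem 12.32]{fr}, with probability at least $1-\varepsilon$, all $m$-sparse unit vectors satisfy $\frac12\le\|\bH\alpha\|^2/n\le\frac32$, provided that
\[
n\ge Cm\max\{\ln^2(4m)\ln(8p)\ln(9n),\ \ln(1/\varepsilon)\}.
\]
Take $\varepsilon=1/n$ and $m=m_*=\lfloor cn/(L\ln^3n)\rfloor$. For $C_0\ge4$ and large $n$ we have $m_*\ge n/L^2$, so (R3) holds. Splitting into blocks gives $\|\bH\alpha\|^2/n\le\frac32(1+m/m_*)$ for every $m$ and every $m$-sparse unit vector. Let $\ell=\ln(ep/m)$ and $q_*=\ln p/(8\ln n)$. This proves (R2) with $K=C\ln^2n$ for those $m$ with $\ell\ge q_*-2$.

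For the other $m$ we use moments. Consider a tuple $(i_1,\dots,i_q)$ of sample indices, with $q\le q_*$, in which some index occurs exactly once. By orthonormality, $\frac1p\sum_{j=1}^p\prod_{r=1}^q\bH_{i_rj}$ has second moment at most $A^{2q}/p\le p^{-7/8}$. There are at most $2p^{1/8}$ such tuples. So with probability at least $1-2p^{-1/2}$, all these averages are at most $p^{-1/8}$ in absolute value. The case $q=2$ gives $\|\bH\bH^T/p-I\|\le np^{-1/8}$, which proves (R1).

For a unit vector $y\in\R^n$ and even $q\le q_*$, expand $\frac1p\sum_{j=1}^p\ip{\bH_j}y^q$. The tuples just considered contribute at most $n^qp^{-1/8}\le1$. The others contribute at most $A^qq!$ times the coefficient of $\tau^q$ in $\prod_i(e^{\tau|y_i|}-\tau|y_i|)$. This power series has non-negative coefficients and is bounded by $e^{\tau^2}$. Evaluating it at $\tau=\sqrt q$ gives
\[
\frac1p\sum_{j=1}^p\ip{\bH_j}y^q\le1+(eA\sqrt q)^q.
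\]
When $\ell<q_*-2$, choose an even $q\in[\ell,\ell+2]$. By H\"older's inequality, any $m$ of the numbers $\ip{\bH_j}y^2$ sum to at most $Cm(p/m)^{2/q}q\le Cm\ell$. This completes the proof of (R2). Finally, $K=C\ln^2n\le L^{c_0}$ for large $n$ if $C_0\ge3/c_0$.
\end{proof}

\end{document}
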